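# The Exact Time Needed to Certify a Stabilizing Controller from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown, possibly unstable linear system is probed with Gaussian inputs. We ask when a learner can stop and return a controller that is stabilizing with confidence $1-\delta$. Treven, Curi, Mutný and Krause gave a stopping rule that is correct on average over a Gaussian prior and takes $\widetilde O(\gamma^2\operatorname{polylog}(1/\delta))$ steps, where $\gamma$ is a closed-loop $\mathcal H_\infty$ norm. We remove the prior and determine the optimal time as $\delta\to0$, including its leading constant. Our rule is correct for every system. On almost every system it stops after $(T_*+o(1))\log(1/\delta)$ steps, for an explicit $T_*\le6\gamma^2$, and we prove a matching lower bound. The constant differs from the classical Kullback–Leibler one by a term involving the Jordan blocks of the competing systems. The classical constant is optimal under the Bayesian notion of correctness, and it can be smaller by an arbitrarily large factor. A variant based on semi-definite programming needs no prior and takes at most $50\gamma^2\log(1/\delta)+O(1)$ steps in expectation.

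## 1 Introduction

Many algorithms for learning a linear quadratic regulator start from a stabilizing controller. If none is available and the system cannot be reset, one must be learned while the state grows exponentially. The learner also has to recognize from the data that it has succeeded. Constants matter here, since the stopping time appears in the exponent of the cost.

Treven et al. (2020) proposed the eXploration algorithm for this task. It builds a Bayesian credible ellipsoid and stops when a semi-definite program (SDP) finds one controller for the whole ellipsoid. Their Theorem 2 bounds the stopping time by

$$\widetilde O\Big(\operatorname{polylog}(1/\delta)\,(1+\|K\|)^2\,\|(zI-A_*-B_*K)^{-1}\|_{\mathcal H_\infty}^2\Big)$$

for any stabilizing $K$. The proof uses an unspecified excitation constant that depends on $\delta$, and there is no lower bound. Correctness holds on average over the prior, and their experiments show that coverage can fail for a fixed system. They leave open the construction of anytime, consistent, data-dependent confidence regions for unstable systems without a prior.

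**Contributions.** We strengthen that theorem in three ways, with the same model and the same probing signal.

1. We construct anytime confidence regions that are valid for every system, without a prior or a norm bound. The resulting rule stops after $(T_*+o(1))\log(1/\delta)$ steps on almost every system. No correct rule improves this constant on a set of positive measure (Theorem 3).
2. We determine the optimal constant $T_B$ in the original Bayesian setting. There are open sets of systems with $T_B<6/\varepsilon$ and $T_*>1/\varepsilon^2$, for arbitrarily small $\varepsilon$ (Section 5).
3. We give a closed-form confidence ellipsoid for the SDP of Treven et al. It yields an efficient, prior-free rule with leading constant at most $50\gamma^2$ (Theorem 4).

### 1.1 Related Work

**System Identification.** Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) bound the least squares error for regular unstable systems. Their bounds depend on the unknown system. The confidence ellipsoid of Abbasi-Yadkori et al. (2011) is computable, but its squared radius contains a log-determinant that grows linearly in time on explosive systems. Jedra and Proutiere (2023) give a stopping rule for identifying stable systems, and Ito and Proutiere (2026) optimize the excitation for such systems.

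Our ellipsoid combines two existing ideas. One is to bound the sample covariance of the noise, as in Brändle et al. (2026). The other is to test residual correlations, as in Campi and Weyer (2005) and Szentpéteri and Csáji (2023). Our decomposition of explosive trajectories goes back to Anderson (1959).

**Controller Synthesis.** The SDP we use is due to Treven et al. (2020), who build on Dean et al. (2020) and Umenberger et al. (2019). Other single-trajectory methods include Faradonbeh et al. (2019), Chen and Hazan (2021), Lale et al. (2022) and Zhang et al. (2024). They use different inputs and are tuned with information about the system. Tsiamis et al. (2022) and Zeng et al. (2023) prove lower bounds for particular hard families. These results do not determine the optimal stopping time as a function of the system.

**Sequential Testing.** Optimal stopping constants are classically given by Kullback–Leibler (KL) rates (Chernoff, 1959; Garivier and Kaufmann, 2016). Degenne and Koolen (2019) treat problems with several correct answers, and our $T_B$ has their form. We use the method of mixtures (Robbins, 1970). Our lower bound holds for most parameters, in the spirit of Rissanen (1984). To our knowledge, the Jordan correction to the KL rate and the mixture attaining it are new.

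## 2 Problem Statement and Background

The system is

$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad x_0=0,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent $w_t\sim\mathcal N(0,I)$. Unless stated otherwise, the inputs $u_t\sim\mathcal N(0,I)$ are independent of the past. Other known variances reduce to this case by rescaling.

We write $\theta=(A\ B)\in\mathbb R^d$ with $d=n(n+m)$, and split differences as $\Delta=(\Delta_A\ \Delta_B)$. Unmarked matrix norms are operator norms, and $\|\Delta\|_M^2=\operatorname{Tr}(\Delta M\Delta^\top)$. With the column vectors $z_t=(x_t,u_t)$, put

$$V_N=\sum_{t<N}z_tz_t^\top,\qquad L_N(\theta)=\exp\Big(-\tfrac12\sum_{t<N}\|x_{t+1}-\theta z_t\|^2\Big).$$

Under any probing policy, the first $N$ transitions satisfy $d\mathbb P_\theta/d\mathbb P_{\theta'}=L_N(\theta)/L_N(\theta')$.

Let $\mathcal U(K)=\{\theta:\rho(A+BK)\ge1\}$, where $\rho$ is the spectral radius. A *rule* consists of a stopping time $\tau$ and a gain $\widehat K$ chosen at that time, possibly with randomization. It is **$\delta$-correct** if

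$$\mathbb P_\theta\big(\tau<\infty,\ \theta\in\mathcal U(\widehat K)\big)\le\delta\qquad\text{for every }\theta.$$

It is **Bayes $\delta$-correct** if this probability is at most $\delta$ on average over a fixed prior $\mathcal N(0,I/\kappa)$.

Let $\mathcal G$ be the set of stabilizable systems for which $A$ has no eigenvalue on the unit circle and only simple eigenvalues outside it. This set is open and has full Lebesgue measure. For $\theta\in\mathcal G$ define

$$\gamma(\theta)=\inf_{K\text{ stabilizing}}\left\|\binom IK(zI-A-BK)^{-1}\right\|_{\mathcal H_\infty}\ge1.$$

Thus $\gamma^2$ is at most the system-dependent factor in the bound of Treven et al.

For a center $\widehat\theta$ and a matrix $D\succ0$, their SDP asks for $X\succ0$, $S$ and $q\in(0,1)$ with

$$\begin{pmatrix}X-I&\widehat AX+\widehat BS&0\\(\widehat AX+\widehat BS)^\top&X&\binom XS^\top\\0&\binom XS&qD\end{pmatrix}\succeq0.\tag{1}$$

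We use two facts from their Appendices B–D.

- **(S1)** Any solution gives a gain $SX^{-1}$ that stabilizes all $\theta$ with $(\theta-\widehat\theta)D(\theta-\widehat\theta)^\top\preceq I$.
- **(S2)** A solution exists if some $K$ stabilizes $\widehat\theta$ and $\|D^{-1/2}\binom IK(zI-\widehat A-\widehat BK)^{-1}\|_{\mathcal H_\infty}<1$.

## 3 Certifying a Stabilizing Controller

We first construct the uncertainty regions and then define the constants that govern the stopping time.

### 3.1 Mixture Region

To test a candidate $\theta'$, we average likelihood ratios with weights that depend on $\theta'$. The weights favor systems whose explosive motion is also consistent with $\theta'$.

Let $\mathcal Q_N$ be the family of cubes of side $4/N$ centered at the points of $N^{-1}\mathbb Z^d\cap[-N,N]^d$. Define

$$\omega_N(A,A')=\big(1+\|(A-A')A^N\|\big)^{-3n^2},$$

$$M_N(\theta')=\frac1{|\mathcal Q_N|}\sum_{U\in\mathcal Q_N}\frac{\int_U\omega_N(A,A')L_N(\theta)\,d\theta}{L_N(\theta')\int_U\omega_N(A,A')\,d\theta},\qquad
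\mathcal C_N=\Big\{\theta':M_N(\theta')\le\frac{N(N+1)}\delta\Big\}.$$

**Theorem 1.** *For every system and every probing policy, with probability at least $1-\delta$ we have $\theta_*\in\mathcal C_N$ for all $N\ge1$.*

*Under Gaussian probing, each $\theta_*\in\mathcal G$ has a constant $C$ with the following property. For each $N\ge C\log(2/\delta)$, with probability at least $1-CN^{-2}$, all $\theta'\in\mathcal C_N$ satisfy*

$$N\|\theta'-\theta_*\|^2+\|\theta'-\theta_*\|_{V_N}^2\le C\log(N/\delta).$$

The proof is in Appendix C.

### 3.2 Residual Ellipsoid

Suppose $V_N\succ0$. Let $\widehat\theta$ be the least squares estimate, $\widehat w_t=x_t-\widehat\theta z_{t-1}$ and $\widehat\nu_t=(\widehat w_t,u_t)$. With unmarked sums over $1\le t<N$, set

$$b=\sqrt d+\sqrt{2\log(2N(N+1)/\delta)},\qquad H=\sum z_t\widehat\nu_t^\top,$$

$$\alpha=\max\Big\{1,\ (\sqrt N+b)^2-\lambda_{\min}\Big(\sum_{t=1}^N\widehat w_t\widehat w_t^\top\Big)\Big\},$$

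$$s=b(\sqrt N+b)+\alpha+\Big\|\sum\widehat w_{t+1}\widehat\nu_t^\top\Big\|+\sqrt\alpha\,\Big\|\sum\widehat w_{t+1}z_{t-1}^\top V_N^{-1/2}\Big\|.$$

The residual ellipsoid is

$$\Theta_N=\{\theta:(\theta-\widehat\theta)D_N(\theta-\widehat\theta)^\top\preceq I\},\qquad D_N=\frac{V_N}{2\alpha}+\frac{HH^\top}{2s^2}.$$

If $V_N$ is singular, $\Theta_N$ is the whole space.

### 3.3 Bayesian Credible Region

Let $\widetilde\theta$ be the ridge estimate with parameter $\kappa$. Under the Gaussian posterior, $\|\theta-\widetilde\theta\|^2_{V_N+\kappa I}$ has law $\chi^2_d$ (Treven et al., 2020, Appendix A). Hence

$$\mathcal B_N=\big\{\theta:\|\theta-\widetilde\theta\|_{V_N+\kappa I}\le\sqrt d+\sqrt{2\log(1/\delta)}\big\}$$

has posterior probability at least $1-\delta$.

### 3.4 Characteristic Times

Fix $\theta\in\mathcal G$. Let $\Lambda$ be the set of eigenvalues of $A$ outside the unit circle and $\mathcal E$ their real invariant subspace. Let $P$ be the orthogonal projector onto $\mathcal E^\perp$. Then $PA=PAP$ is stable, and $(Px_t,u_t)$ has limiting covariance

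$$\Sigma=\operatorname{diag}(\Gamma,I),\qquad\Gamma=\sum_{j\ge0}PA^j(I+BB^\top)(A^j)^\top P.$$

The matrix $\Sigma$ is continuous on $\mathcal G$. The KL rate against $\theta'$ is

$$J_B(\theta,\theta')=\begin{cases}\frac12\|\theta'-\theta\|_\Sigma^2&\text{if }A'=A\text{ on }\mathcal E,\\ \infty&\text{otherwise.}\end{cases}$$

When it is finite, every $\lambda\in\Lambda$ is an eigenvalue of $A'$. If $A'$ has $g$ Jordan blocks at $\lambda$ and the smallest has size $k$, put

$$r_\lambda(A')=g-\frac1k,\qquad J_*(\theta,\theta')=J_B(\theta,\theta')-\sum_{\lambda\in\Lambda}r_\lambda(A')\log|\lambda|.$$

Set $J_*=\infty$ when $J_B=\infty$. The term $r_\lambda(A')$ vanishes exactly when $\lambda$ is a simple eigenvalue of $A'$. The two characteristic times are

$$\frac1{T_*(\theta)}=\sup_K\inf_{\theta'\in\mathcal U(K)}J_*(\theta,\theta'),\qquad
\frac1{T_B(\theta)}=\sup_K\inf_{\theta'\in\mathcal U(K)}J_B(\theta,\theta').$$

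**Proposition 2.** *For $\theta\in\mathcal G$ and all $\theta'$ we have $J_*(\theta,\theta')\ge\|\theta'-\theta\|^2/6$. Moreover,*

$$0<T_B\le T_*\le6\gamma^2\qquad\text{and}\qquad T_B\le2\gamma^2.$$

The proof is in Appendix B.

## 4 The Algorithm

We keep the loop of eXploration and change its region and stopping test.

> **Algorithm 1.** For $N=1,2,\dots$:
> 1. Play $u_{N-1}\sim\mathcal N(0,I)$ and observe $x_N$.
> 2. Build the chosen region.
> 3. If one gain stabilizes every system in the region, return it.

For $\mathcal C_N$ and $\mathcal B_N$, step 3 takes the first suitable gain in a fixed enumeration of the rational matrices. Both regions are compact when $V_N\succ0$, so restricting to rational gains then loses nothing. For $\Theta_N$, step 3 solves (1).

**Theorem 3 (main theorem).**

**(a)** *Algorithm 1 with $\mathcal C_N$ is $\delta$-correct. For every $\theta_*\in\mathcal G$ and $T>T_*(\theta_*)$ there is a constant $C$, independent of $\delta\in(0,1)$, such that*

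$$\mathbb P_{\theta_*}(\tau>N)\le Ce^{-N/C}\qquad\text{for all }N\ge T\log(1/\delta).\tag{2}$$

**(b)** *Let $(\tau_\delta,\widehat K_\delta)$ be any family of $\delta$-correct rules under Gaussian probing. Draw $\theta_*$ from any distribution with a Lebesgue density. Then, for every $\varepsilon\in(0,1)$,*

$$\lim_{\delta\to0}\mathbb P\big(\tau_\delta\le(1-\varepsilon)T_*(\theta_*)\log(1/\delta)\big)=0.$$

*This remains true if correctness is required only on $\mathcal G$.*

**(c)** *Algorithm 1 with $\mathcal B_N$ is Bayes $\delta$-correct and satisfies (2) for every $\theta_*\in\mathcal G$ and $T>T_B(\theta_*)$. If $\theta_*$ is drawn from the prior, every family of Bayes $\delta$-correct rules satisfies the limit in (b) with $T_B$ in place of $T_*$.*

Inequality (2) gives $\mathbb E\tau\le T\log(1/\delta)+O(1)$. It also gives $\tau=O(\log(2/\delta))$ with probability $1-\delta$. The implied constants depend only on $\theta_*$ and $T$. Together, (a) and (b) show that the mixture rule has $\tau/\log(1/\delta)\to T_*(\theta_*)$ in probability when $\theta_*$ has a density.

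**Proof Sketch.** Put $h=\sum_{\lambda\in\Lambda}\log|\lambda|$. After $N$ steps, the data determine each explosive eigenvalue and eigenvector to accuracy $|\lambda|^{-N}$. They therefore single out one of about $e^{nhN}$ cells of parameter space.

A competitor $\theta'$ with a repeated eigenvalue has many approximate eigenvectors. It is compatible with about $\prod_\lambda|\lambda|^{Nr_\lambda(A')}$ cells, and its error allowance $\delta$ must be shared among them. This lowers the usable rate from $J_B$ to $J_*$.

Appendix C bounds the volume of the compatible cells, which gives the upper bound. Appendix D covers all cells with a matching number of competitors, which gives the lower bound.

**Theorem 4.** *Algorithm 1 with $\Theta_N$ and the SDP (1) is $\delta$-correct. For every $\theta_*\in\mathcal G$ it satisfies (2) with $T=50\gamma(\theta_*)^2$.*

The proof is in Appendix E.

## 5 Examples

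### 5.1 A Scalar System

Let $\theta=(a\ b)$ with $|a|>1$ and $b\ne0$. Competitors of finite rate have $a'=a$. For a stabilizing $K$, the nearest one in $\mathcal U(K)$ has $|b'-b|=(1-|a+bK|)/|K|$. This distance is largest at $K=-a/b$, so

$$T_*=T_B=2a^2/b^2.$$

Since $\gamma\ge1$, the optimal constant can be arbitrarily smaller than $\gamma^2$.

### 5.2 The Cost of Removing the Prior

Let $a=1+\varepsilon$ with $0<\varepsilon\le1/2$, and take

$$A=\begin{pmatrix}a&0\\0&1/a\end{pmatrix},\qquad B=\binom10.$$

No gain stabilizes $\theta'=(aI\ B)$. Here $J_B=(a^2-1)/2$ and $r_a(aI)=1$, so

$$1/T_*\le(a^2-1)/2-\log a<\varepsilon^2.$$

For any stabilizing $K$, the small-gain theorem gives

$$T_B\le2\left\|(\Sigma^\dagger)^{1/2}\binom IK(zI-A-BK)^{-1}\right\|_{\mathcal H_\infty}^2.$$

For $K=(-a\ \ 0)$ the right side equals $2\max\{a^2,(a+1)/(a-1)\}\le5/\varepsilon$. This bound is continuous in $\theta$, and $T_*$ is lower semicontinuous (Appendix D). Hence

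$$T_B<6/\varepsilon\qquad\text{and}\qquad T_*>1/\varepsilon^2$$

on an open neighborhood of $\theta$. For small $\varepsilon$, no family of $\delta$-correct rules attains the KL constant on any fixed subset of this neighborhood of positive measure.

## 6 Discussion and Conclusions

Theorem 3 determines the time needed to certify a stabilizing gain under Gaussian probing, to first order in $\log(1/\delta)$, both with and without a prior.

Correctness holds for all systems, but the time bounds are proved on $\mathcal G$, which has probability one under the Gaussian prior. The constants $C$ are not explicit. The lower bound concerns sets of positive measure and makes no claim about one prescribed system. We do not claim that the two exactly optimal rules run in polynomial time; the rule of Theorem 4 needs one regression and one SDP per step. The optimal constant over adaptive probing policies with a power constraint remains open.

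## Appendix A. The Likelihood along the Trajectory

Fix $\theta_*\in\mathcal G$ with its $\Lambda,\mathcal E,P,\Sigma$, and let $h=\sum_{\lambda\in\Lambda}\log|\lambda|$. For the analysis, probing continues forever. Constants $C$ may change from line to line. They never depend on $N$, $\ell$ or $\delta$.

Write $V=V_N$, $\nu_t=(w_t,u_t)$ and $\bar P=\operatorname{diag}(P,I)$. Then $\bar P\preceq\Sigma\preceq C\bar P$. Choose unit eigenvectors $v_\lambda$ of $A_*$ with $v_{\bar\lambda}=\bar v_\lambda$, and put

$$e_N(\Delta)=\sum_{\lambda\in\Lambda}|\lambda|^N\|\Delta_Av_\lambda\|.$$

Let $\Lambda_+=\{\lambda\in\Lambda:\operatorname{Im}\lambda\ge0\}$. For real $\lambda$ we use the field $\mathbb F=\mathbb R$ and set $\beta=1$. Otherwise $\mathbb F=\mathbb C$ and $\beta=2$. If $\Lambda$ is empty, all terms indexed by it are absent.

**Lemma 5.** *For $N\ge C$ and $\log N\le\ell\le N/C$ there is an event $\Omega(N,\ell)$ of probability at least $1-Ce^{-\ell}$ on which, for all $\Delta$,*

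$$\big(1-C\sqrt{\ell/N}\big)N\|\Delta\|_\Sigma^2+\frac{e_N(\Delta)^2}{Ce^{2\ell}}\le\|\Delta\|_V^2\le\big(1+C\sqrt{\ell/N}\big)N\|\Delta\|_\Sigma^2+C\ell\,e_N(\Delta)^2,\tag{3}$$

$$\Big\|\sum_t\Delta z_t\nu_{t+j}^\top-\mathbf 1_{j=0}N\Delta\bar P\Big\|\le C\sqrt\ell\,\|\Delta\|_V\qquad(j=0,1,2),\tag{4}$$

$$\Big\|\sum_{t=1}^N\nu_t\nu_t^\top-NI\Big\|+\Big\|\sum_{t=1}^{N-1}\nu_{t+1}\nu_t^\top\Big\|\le C\sqrt{N\ell}.\tag{5}$$

*The sum in (4) runs over $0\le t<N$ with $1\le t+j\le N$.*

*Proof.* Let $\Pi$ project onto $\mathcal E$ along the stable subspace, and let $y_s=B_*u_s+w_{s+1}$. Taking negative powers of $A_*$ on $\mathcal E$, we have $x_t=A_*^t\xi+\bar x_t$, where

$$\xi=\sum_{s\ge0}A_*^{-s-1}\Pi y_s=\sum_{\lambda\in\Lambda}\xi_\lambda v_\lambda,\qquad
\bar x_t=\sum_{s<t}A_*^{t-1-s}(I-\Pi)y_s-\sum_{s\ge t}A_*^{t-1-s}\Pi y_s.$$

The vector $\xi$ is a nondegenerate Gaussian on $\mathcal E$. The sequences $\bar x_t$, $\bar Pz_t$ and $\nu_t$ are filters of independent Gaussians with geometrically decaying coefficients. Their joint covariance matrix therefore has bounded operator norm.

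The Hanson–Wright inequality, Gaussian tail bounds and the bounded density of $\xi$ show that the following hold with probability $1-Ce^{-\ell}$.

- The sums of products of these sequences at lags $0,1,2$ are within $C\sqrt{N\ell}$ of their means.
- The sums $\sum_t\lambda^{t-N}\bar Pz_t$ and $\sum_t\lambda^{t-N}\nu_{t+j}$ have norm at most $C\sqrt\ell$.
- For each $\lambda\in\Lambda$, $e^{-\ell}\le|\xi_\lambda|\le C\sqrt\ell$.

This is the event $\Omega(N,\ell)$, and (5) is immediate.

Split the sequence $(\Delta z_t)_{t<N}$ into

$$f_1(t)=\Delta\bar Pz_t,\qquad f_2(t)=\sum_\lambda\lambda^{t-N}a_\lambda,\qquad f_3(t)=\Delta_A(I-P)\bar x_t,$$

where $a_\lambda=\xi_\lambda\lambda^N\Delta_Av_\lambda$. We measure sequences in the Euclidean norm. Since $\sum_t\mathbb E[\bar Pz_tz_t^\top\bar P]=N\Sigma+O(1)$,

$$\|f_1\|^2=\big(1+O(\sqrt{\ell/N})\big)N\|\Delta\|_\Sigma^2.$$

The norm $\|f_2\|$ is within constant factors of $\sum_\lambda\|a_\lambda\|$. The upper bound is a geometric sum. The lower bound follows by inverting the Vandermonde matrix on the last $|\Lambda|$ times. Consequently

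$$C^{-1}e^{-\ell}e_N(\Delta)\le\|f_2\|\le C\sqrt\ell\,e_N(\Delta),\qquad|\langle f_1,f_2\rangle|\le C\sqrt\ell\,\|\Delta\|_\Sigma\|f_2\|.$$

Next, $\|\Delta_A(I-P)\|\le Ce^{-N/C}e_N(\Delta)$ and $\sum_t\|\bar x_t\|^2\le CN$. Thus $\|f_3\|\le\|f_2\|/\sqrt N$ when $\ell/N$ is small enough and $N$ is large. Expanding the square gives

$$\|\Delta\|_V^2=\big(1+O(\sqrt{\ell/N})\big)\big(N\|\Delta\|_\Sigma^2+\|f_2\|^2\big),$$

which proves (3).

Finally, $\mathbb E[\bar Pz_t\nu_{t+j}^\top]=\mathbf 1_{j=0}\bar P$. The three pieces contribute at most $C\sqrt{N\ell}\|\Delta\|_\Sigma$, $C\sqrt\ell\|f_2\|$ and $C\sqrt N\|f_3\|$ to (4). Each is at most $C\sqrt\ell\|\Delta\|_V$. ∎

We record some consequences on $\Omega(N,\ell)$. From (3),

$$\sqrt N\|\Delta\|+e^{-\ell}e_N(\Delta)\le C\|\Delta\|_V,\qquad\|\Delta(I-\bar P)\|\le Ce^{-N/C}\|\Delta\|_V.\tag{6}$$

From (4) with $j=1$,

$$\left|\log\frac{L_N(\theta_*)}{L_N(\theta_*+\Delta)}-\frac12\|\Delta\|_V^2\right|\le C\sqrt\ell\,\|\Delta\|_V.\tag{7}$$

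Let $S_N=\{\Delta:\|\Delta\|_F\le1/N,\ e_N(\Delta)\le1\}$. Use $\Delta\bar P$ and $(\Delta_Av_\lambda)_{\lambda\in\Lambda_+}$ as linear coordinates. Since $\prod_{\Lambda_+}|\lambda|^{-\beta nN}=e^{-nhN}$, inequalities (3) and (7) give

$$\operatorname{vol}S_N\ge N^{-C}e^{-nhN},\qquad\|\Delta\|_V^2\le C\ell\ \text{ on }S_N,\tag{8}$$

$$\int\frac{L_N(\theta)}{L_N(\theta_*)}\,d\theta\le e^{C\ell}\int e^{-\|\Delta\|_V^2/4}\,d\Delta\le e^{C\ell-nhN}.\tag{9}$$

## Appendix B. Proof of Proposition 2

Let $\Delta=\theta'-\theta$. We may assume $J_B<\infty$, so that $\Delta_A=\Delta_AP$. Then

$$F(z)=(zI-A')(zI-A)^{-1}=I-\sum_{j\ge0}\Delta_A(PA)^jz^{-j-1}$$

is analytic on $|z|\ge1$. Write $\langle\cdot\rangle$ for the mean over the unit circle. Parseval's identity gives $\langle\|F\|_F^2\rangle\le n+\|\Delta_A\|_\Gamma^2$.

By Jensen's formula, $\langle\log|\det F|\rangle$ is the sum of $\log|\mu|$ over the explosive eigenvalues $\mu$ of $A'$, with multiplicity, minus the same sum for $A$. The multiplicity of $\lambda\in\Lambda$ in $A'$ is at least $gk$, and $g-1/k\le gk-1$. Therefore

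$$2J_*\ge\|\Delta_B\|^2+\langle\|F\|_F^2\rangle-n-2\langle\log|\det F|\rangle.$$

Take the inner–outer factorization $F=UG$ on $|z|>1$, with $U=\sum U_jz^{-j}$ and $G=\sum G_jz^{-j}$. Here $U$ is unitary on the circle, and we may normalize $G_0\succ0$. Since $G$ is outer, $\log\det G_0=\langle\log|\det F|\rangle$.

The matrix $U_0=G_0^{-1}$ is a contraction, so $r=\|G_0\|\ge1$. Using $\sinh(2\log r)\ge2\log r$, we obtain

$$2J_*\ge\|\Delta_B\|^2+\|G_1\|^2+r^2-1-2\log r\ge\|\Delta_B\|^2+\|G_1\|^2+\tfrac12(r-1/r)^2.\tag{10}$$

Multiplication by $U$ is an isometry, so $\begin{pmatrix}U_0&0\\U_1&U_0\end{pmatrix}$ is a contraction. For unit vectors $x,y$, restrict it to the span of $(x,0),(0,U_0^*y)$ and project onto the span of $(U_0x,0),(0,y)$. The result is a triangular $2\times2$ contraction. Its diagonal entries $a_1,a_2$ are at least $1/r$, and its off-diagonal entry is $y^*U_1x$. Hence $|y^*U_1x|^2\le(1-a_1^2)(1-a_2^2)$, and so $\|U_1\|\le1-r^{-2}$.

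Since $-\Delta_A=U_0G_1+U_1G_0$, we get $\|\Delta_A\|\le\|G_1\|+r-1/r$. Cauchy–Schwarz and (10) now give $\|\Delta\|^2\le6J_*$. Also $\|\Delta\|^2\le2J_B$, because $\Sigma\succeq\bar P$.

If $K$ stabilizes $\theta$ and $\theta'\in\mathcal U(K)$, the small-gain theorem gives

$$\|\Delta\|\,\left\|\binom IK(zI-A-BK)^{-1}\right\|_{\mathcal H_\infty}\ge1.$$

This proves both bounds in terms of $\gamma$. The inequality $T_B\le T_*$ follows from $J_*\le J_B$.

Finally, take $\theta'=(A\ 0)$ if $\Lambda\ne\emptyset$ and $\theta'=(I\ 0)$ otherwise. This system has finite $J_B$ and lies in every $\mathcal U(K)$, so $T_B>0$. ∎

## Appendix C. Proofs of Theorem 1 and the Upper Bounds

For large $N$, fix a cube $U_N\in\mathcal Q_N$ containing $\theta_*+S_N$. Put

$$Z_N(A')=\int_{U_N}\omega_N(A,A')\,d\theta\le1.$$

### C.1 Volume of the Compatible Systems

**Lemma 6.** *Suppose $A_0'=A_*$ on $\mathcal E$. Uniformly for $A'$ in a neighborhood of $A_0'$ and large $N$,*

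$$Z_N(A')\le CN^n\prod_{\lambda\in\Lambda}|\lambda|^{-N(n-r_\lambda(A_0'))}.$$

*Proof.* Fix $\lambda\in\Lambda_+$, and let $g$, $k$ and $r=g-1/k$ refer to $A_0'$ at $\lambda$. Let $\mu\in\mathbb F$ range over a small neighborhood of $\lambda$, and let $v$ range over a bounded subset of $\mathbb F^n$. We first show that, for $A'$ near $A_0'$ and all $s>0$,

$$\operatorname{vol}\{(\mu,v):\|(A'-\mu I)v\|\le s\}\le Cs^{\beta(n-r)}\log(2+1/s).\tag{11}$$

Some minor of $A'-\mu I$ of order $n-g$ stays bounded away from zero, where the empty minor is $1$. By the Smith normal form, some minor of $A_0'-\mu I$ of order $n-g+1$ vanishes at $\mu=\lambda$ to order exactly $k$. By Rouché's theorem, the same minor $p(\mu)$ of $A'-\mu I$ has $k$ nearby complex roots $\mu_1,\dots,\mu_k$. Dividing them out and applying the minimum modulus principle on a fixed small disk gives

$$|p(\mu)|\ge C^{-1}\min_j|\mu-\mu_j|^k.$$

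If a matrix has a minor of order $j$ with value $a$, Fubini's theorem shows that the bounded vectors it maps into a ball of radius $s$ have volume at most $C(s^j/|a|)^\beta$. Using both minors, the left side of (11) is at most

$$Cs^{\beta(n-g)}\sum_{j=1}^k\int\min\{1,\,s|\mu-\mu_j|^{-k}\}^\beta\,d\mu\le Cs^{\beta(n-g+1/k)}\log(2+1/s).$$

This proves (11). The same bound holds for volume within the hyperplane $v_\lambda^*v=1$. Indeed, the map $(a,v)\mapsto av$ with $1\le|a|\le2$ is injective and has Jacobian bounded below.

For $A$ near $A_*$, let $(\mu_\lambda(A),v_\lambda(A))$ be its eigenpair near $(\lambda,v_\lambda)$, normalized in that hyperplane. The map from $A$ to these pairs, indexed by $\Lambda_+$, is smooth. It has a smooth right inverse: prescribe the pairs and their conjugates, and keep $A_*$ on its stable subspace. The pairs therefore form part of a local coordinate system.

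On $U_N$ we have $|\mu_\lambda(A)-\lambda|\le C/N$, so $|\mu_\lambda(A)|^N$ is within constant factors of $|\lambda|^N$. Applying $(A-A')A^N$ to each eigenvector gives

$$\omega_N(A,A')\le C\prod_{\lambda\in\Lambda_+}\Big(1+|\lambda|^N\big\|(A'-\mu_\lambda(A)I)v_\lambda(A)\big\|\Big)^{-3n}.$$

Integrate in the local coordinates. For each factor, apply (11) at $s=2^j|\lambda|^{-N}$ and sum over $j\ge0$. The sum converges because $\beta(n-r)\le2n<3n$, and it is at most $CN|\lambda|^{-N\beta(n-r)}$. Multiplying these bounds proves the lemma. ∎

### C.2 Growth of the Mixture

We claim that on $\Omega(N,\ell)$, for every $\theta'=\theta_*+\Delta$ and with $X=\|\Delta\|_V$,

$$\log M_N(\theta')\ge\tfrac12X^2-C\sqrt\ell\,X-C\ell-nhN-\log Z_N(A').\tag{12}$$

Take $\theta\in\theta_*+S_N$. Then $\|(A-\lambda I)v_\lambda\|\le|\lambda|^{-N}$. Let $\Pi_\lambda$ be the spectral projector of $A$ for $\mu_\lambda(A)$. The map $A-\lambda I$ has a bounded inverse on $\ker\Pi_\lambda$. So the eigenvector $v=\Pi_\lambda v_\lambda$ satisfies $\|v-v_\lambda\|\le C|\lambda|^{-N}$, and

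$$\|(A-A')A^Nv\|\le C\big(1+\|\Delta\|+|\lambda|^N\|\Delta_Av_\lambda\|\big).$$

The spectral projectors of $A$ onto its explosive eigenvectors are bounded, as is $A^N$ on its stable subspace. With (6), this gives $\|(A-A')A^N\|\le Ce^\ell(1+X)$. Hence $\log\omega_N(A,A')\ge-C\ell-CX$.

By (7) and (8), we also have $L_N(\theta)\ge e^{-C\ell}L_N(\theta_*)$. In $M_N$, keep only the cube $U_N$, and restrict its numerator to $\theta_*+S_N$. Now (7), (8) and $|\mathcal Q_N|\le N^C$ give (12).

**Lemma 7.** *Let $F$ be a closed set of systems. For all sufficiently small $\eta>0$ and then all large $N$, the following hold on $\Omega(N,\eta N)$.*

1. *If $c<\inf_FJ_B(\theta_*,\cdot)$, then $\|\theta'-\theta_*\|_V^2\ge2cN$ for all $\theta'\in F$.*
2. *If $c<\inf_FJ_*(\theta_*,\cdot)$, then $\log M_N(\theta')\ge cN$ for all $\theta'\in F$.*

*Proof.* By (12) and $Z_N\le1$, there is an $R$, independent of $\eta$, such that both conclusions hold whenever $X\ge R\sqrt N$.

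Suppose $X\le R\sqrt N$. By (3) and (6), $\theta'$ lies within $o(1)$ of the compact set

$$\mathcal K=\{\theta':A'=A_*\text{ on }\mathcal E,\ \|\theta'-\theta_*\|_\Sigma\le2R\}.$$

Since $F$ is closed, for large $N$ all such points of $F$ lie in any prescribed open neighborhood of $F\cap\mathcal K$. There are none if that intersection is empty.

Choose $\varepsilon>0$ with $c+2\varepsilon$ below the relevant infimum. Cover $F\cap\mathcal K$ by finitely many open neighborhoods of points $\theta_j\in F\cap\mathcal K$. Choose them so that Lemma 6 applies on each, and so that $\frac12\|\theta'-\theta_*\|_\Sigma^2\ge J_B(\theta_*,\theta_j)-\varepsilon$ there. On the $j$-th neighborhood, (3) gives

$$\frac{X^2}{2N}\ge J_B(\theta_*,\theta_j)-\varepsilon-C\sqrt\eta.$$

Then (12) and Lemma 6 give

$$\frac1N\log M_N(\theta')\ge J_*(\theta_*,\theta_j)-\varepsilon-C\sqrt\eta-o(1).$$

The constant $C$ does not depend on $\eta$, so both claims follow. ∎

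### C.3 Proof of Theorem 1

Under any policy, $M_N(\theta_*)$ is a deterministic mixture of likelihood ratios, so it has mean one. Markov's inequality and $\sum_N1/(N(N+1))=1$ give coverage.

For the size bound, take an open neighborhood of $\theta_*$ on which Lemma 6 applies with $A_0'=A_*$, and let $F$ be its complement. Proposition 2 gives $\inf_FJ_*>0$. By Lemma 7, for $N\ge C\log(2/\delta)$ the region misses $F$ except with probability $Ce^{-N/C}$.

Inside the neighborhood, $Z_N\le CN^ne^{-nhN}$. So (12) with $\ell=2\log N$ gives $X^2\le C\log(N/\delta)$ on $\mathcal C_N$. Inequality (6) completes the proof. ∎

### C.4 Upper Bounds in Theorem 3

*Part (a).* Correctness follows from coverage. Choose $c$ and $K$ with

$$1/T<c<\inf_{\mathcal U(K)}J_*(\theta_*,\cdot).$$

If $N\ge T\log(1/\delta)$ and $N$ exceeds a constant, then $cN>\log(N(N+1)/\delta)$. By Lemma 7, $\mathcal C_N\cap\mathcal U(K)=\emptyset$ on $\Omega(N,\eta N)$, so $\tau\le N$ there. This proves (2) for large $N$, and enlarging $C$ covers the remaining $N$.

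*Part (c).* On $\{\tau=N\}$, the posterior probability of failure is at most $\delta$. Summing over $N$ gives Bayes correctness.

Choose $c$ and $K$ as above, with $J_B$ in place of $J_*$. The ridge estimate satisfies $L_N(\widetilde\theta)\ge L_N(\theta_*)e^{-\kappa\|\theta_*\|_F^2/2}$. On $\Omega(N,\eta N)$, (7) therefore gives $\|\widetilde\theta-\theta_*\|_V\le C\sqrt{\eta N}$. For small $\eta$ and large $N\ge T\log(1/\delta)$, every $\theta'\in\mathcal B_N$ has

$$\|\theta'-\theta_*\|_V\le\sqrt d+\sqrt{2N/T}+C\sqrt{\eta N}<\sqrt{2cN}.$$

By Lemma 7, $\mathcal B_N$ misses $\mathcal U(K)$, and (2) follows. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Finitely Many Competitors Suffice

**Lemma 8.** *Let $\theta_0\in\mathcal G$, let $J$ be $J_*$ or $J_B$, and let $c>\sup_K\inf_{\mathcal U(K)}J(\theta_0,\cdot)$. There are $\varrho>0$ and finitely many $\theta_j$ with $J(\theta_0,\theta_j)<c$ having the following property. For every $K$ there is a $j$ such that $\rho(A'+B'K)>1$ whenever $\|\theta'-\theta_j\|\le\varrho$.*

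*Proof.* First treat large gains. Changing one entry of $B_0$ by $\pm a$ gives $J=a^2/2$, which is below $c$ for small $a>0$. For every $K$, one of these finitely many systems has $|\operatorname{Tr}(B'K)|\ge a\max|K_{ij}|$. If $K$ lies outside a large compact set, then $|\operatorname{Tr}(A'+B'K)|>n$ on a fixed small ball around that system. This forces spectral radius greater than one.

Now fix $K$ in the compact set, and choose $\theta'\in\mathcal U(K)$ with $J(\theta_0,\theta')<c$. We show that the instability can be made strict. Suppose $(A'+B'K)v=\zeta v$ with $|\zeta|=1$ and $v\ne0$.

- If $Kv=0$, then $A'v=\zeta v$. Replace $A'$ by $A'(I+a\Pi_1)$ for small $a>0$, where $\Pi_1$ is its spectral projector for the unit circle. This moves $\zeta$ to $(1+a)\zeta$.
- If $Kv\ne0$, choose a real $q$ with $q^\top Kv\ne0$, and replace $B'$ by $B'+yq^\top$. The observable quotient of the pair $(A'+B'K,\ q^\top K)$ has $\zeta$ as an eigenvalue. By single-output pole placement, its characteristic polynomial is an affine function of $y$, onto the real monic polynomials of that degree. An arbitrarily small $y$ therefore moves $\zeta$ outside the circle.

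Neither change affects $A'$ on its generalized eigenspaces at $\Lambda$. So $J$ varies continuously and stays below $c$. Strict instability is an open condition in $(\theta',K)$, and compactness finishes the proof. ∎

### D.2 A Matching Cover

Write $e_N^\theta$ for $e_N$ formed with the eigenpairs of $\theta$. In the next lemma, $\Lambda$ refers to $\theta_0$.

**Lemma 9.** *Let $\theta_0\in\mathcal G$, $J_B(\theta_0,\theta_0')<\infty$ and $\eta,\varrho>0$. There are a neighborhood $W$ of $\theta_0$ and, for large $N$, finite sets $\mathcal A_N$ within distance $\varrho$ of $\theta_0'$ such that*

$$|\mathcal A_N|\le e^{\eta N}\prod_{\lambda\in\Lambda}|\lambda|^{N(n-r_\lambda(A_0'))},$$

*and every $\theta\in W$ has a $\theta'\in\mathcal A_N$ with $e_N^\theta(\theta'-\theta)\le1$.*

*Proof.* Fix a Jordan basis of $A_0'$ that is closed under conjugation and real at real eigenvalues. For $\lambda\in\Lambda_+$, denote the chains by $p_{j,1},\dots,p_{j,k_j}$ for $j\le g$, and let $k=\min_jk_j$. On their span $A_0'=\lambda I+Y$, where $Yp_{j,l}=p_{j,l-1}$ and $p_{j,0}=0$.

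Let $c_j(v)$ be the coefficient of $p_{j,1}$ in $v$. The eigenvector of $A_0$ at $\lambda$ is also an eigenvector of $A_0'$. After relabeling, $c_1$ does not vanish on it.

For $\theta\in W$, let $(\mu,v)$ be the eigenpair of $A$ near $\lambda$ with $c_1(v)=1$. Put $\eta'=\eta/(2n^2)$ and $\epsilon=(|\lambda|e^{\eta'})^{-N}$. Shrink $W$ so that $|\mu|\le|\lambda|e^{\eta'/2}$. We round twice.

First round $\mu$ to a point $\widetilde\mu$ on a grid of mesh $\epsilon^{1/k}$ in $\mathbb F$. With $s=\mu-\widetilde\mu$, define

$$y=\sum_{j\le g}c_j(v)\sum_{l\le k_j}s^{l-1}p_{j,l}.$$

Then

$$(Y-sI)y=-\sum_jc_j(v)s^{k_j}p_{j,k_j}=O(\epsilon).$$

The vector $v-y$ lies in $\{c_1=\dots=c_g=0\}$, which has dimension $n-g$ over $\mathbb F$. Round it to a point $b$ on a grid of mesh $\epsilon$ in this subspace.

On the generalized eigenspace at $\lambda$, define $Sx=x+c_1(x)b$ and $\widetilde A=\widetilde\mu I+Y$. Use the conjugate definitions at $\bar\lambda$. On the remaining generalized eigenspaces, put $S=I$ and $\widetilde A=A_0'$. Both maps are real. They are arbitrarily close to $I$ and $A_0'$ when $W$ is small and $N$ is large. Set

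$$\theta'=(S\widetilde AS^{-1}\ \ B_0').$$

We have $Sy=v+O(\epsilon)$ and $(\widetilde A-\mu I)y=O(\epsilon)$. Hence $(A'-A)v=O(\epsilon)$ for each $\lambda$, and $e_N^\theta(\theta'-\theta)\le Ce^{-\eta'N/2}\le1$.

The system $\theta'$ depends only on the grid points $(\widetilde\mu,b)$. For each $\lambda\in\Lambda_+$ there are at most $C\epsilon^{-\beta(n-g+1/k)}$ choices. Their product is at most the stated bound for large $N$. ∎

Without rounding, the construction gives a $\theta'$ that agrees with $\theta$ on the explosive subspace of $\theta$. Its Jordan structure at $\mu$ is that of $A_0'$ at $\lambda$. As $\theta\to\theta_0$, we get $\theta'\to\theta_0'$ and $J(\theta,\theta')\to J(\theta_0,\theta_0')$ for both rates. Applying this to the systems of Lemma 8 shows that $T_*$ and $T_B$ are lower semicontinuous on $\mathcal G$, and in particular measurable.

### D.3 Proof of Theorem 3(b)

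We use correctness only in the form

$$\mathbb P_{\theta'}\big(\tau_\delta\le N,\ \rho(A'+B'\widehat K_\delta)>1\big)\le\delta.\tag{13}$$

By Fatou's lemma, the left side is lower semicontinuous in $\theta'$. Correctness on the dense set $\mathcal G$ therefore implies (13) for all $\theta'$.

Fix $T>0$ and $\theta_0\in\mathcal G$ with $T_*(\theta_0)>T$. Put $N=\lfloor T\log(1/\delta)\rfloor$, and let $h$ refer to $\theta_0$. Choose $c>1/T_*(\theta_0)$ and $\eta>0$ with $c+3\eta<1/T$.

Take the systems $\theta_j$ of Lemma 8 for $J_*$. Apply Lemma 9 to each, obtaining sets $\mathcal A_{N,j}$ and a common bounded open neighborhood $W\subset\mathcal G$. Define the finite measure $Q=\int_W\mathbb P_\theta\,d\theta$. On the first $N$ transitions,

$$\frac{dQ}{d\mathbb P_{\theta'}}=\frac{\int_WL_N(\theta)\,d\theta}{L_N(\theta')}.$$

Let $\mathcal H$ be the event that, for every $j$, some $\theta'\in\mathcal A_{N,j}$ satisfies

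$$\frac{dQ}{d\mathbb P_{\theta'}}\le\exp\big(N(J_B(\theta_0,\theta_j)-nh+2\eta)\big).\tag{14}$$

We show that $Q(\mathcal H^c)\to0$, provided $W$ and $\varrho$ were chosen small enough. Fix $\theta\in W$ and its match $\theta'\in\mathcal A_{N,j}$. Apply Appendix A with true system $\theta$ and $\ell=\log N$. By (3), (7) and continuity of $\Sigma$, with $\mathbb P_\theta$-probability tending to one,

$$\log\frac{L_N(\theta)}{L_N(\theta')}\le\frac N2\|\theta'-\theta\|^2_{\Sigma(\theta)}+o(N)\le N\big(J_B(\theta_0,\theta_j)+\eta\big).$$

On the same event, (9) and continuity of $h$ give $\int_WL_N\le L_N(\theta)e^{-N(nh-\eta)}$. Thus $\mathbb P_\theta(\mathcal H)\to1$ for each $\theta\in W$, and dominated convergence gives $Q(\mathcal H^c)\to0$.

On $\mathcal H\cap\{\tau_\delta\le N\}$, Lemma 8 supplies a $j$ and a $\theta'\in\mathcal A_{N,j}$ that satisfies both (14) and $\rho(A'+B'\widehat K_\delta)>1$. A union bound, a change of measure and (13) yield

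$$Q(\mathcal H,\ \tau_\delta\le N)\le\delta\sum_j|\mathcal A_{N,j}|\,e^{N(J_B(\theta_0,\theta_j)-nh+2\eta)}\le\delta\sum_je^{N(J_*(\theta_0,\theta_j)+3\eta)}.$$

The right side tends to zero, because $\delta\le e^{-N/T}$. So $\mathbb P_\theta(\tau_\delta\le T\log(1/\delta))\to0$ in Lebesgue measure on $W$.

Countably many such neighborhoods cover $\{T_*>T\}$. For $\theta_*$ with any density, it follows that

$$\mathbb P\big(\tau_\delta\le T\log(1/\delta),\ T_*(\theta_*)>T\big)\to0.\tag{15}$$

Finally, put $T_i=(1-\varepsilon)^{-i}$ for $i\in\mathbb Z$, and partition $\mathcal G$ into the sets $\{T_i<T_*\le T_{i+1}\}$. On the $i$-th set, $(1-\varepsilon)T_*\le T_i$. Apply (15) with $T=T_i$ and sum by dominated convergence. ∎

### D.4 Lower Bound in Theorem 3(c)

Fix $T>0$ and $0<c<1/T$, and put $N=\lfloor T\log(1/\delta)\rfloor$. Let $\mathcal H$ be the event that the posterior at time $N$ gives every $\mathcal U(K)$ mass at least $e^{-cN}$. This mass is upper semicontinuous in $K$, so it suffices to check rational $K$, and $\mathcal H$ is measurable. Conditioning on the first $N$ transitions, Bayes correctness gives

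$$\mathbb P(\mathcal H,\ \tau_\delta\le N)\le\delta e^{cN}\to0.$$

Suppose $T_B(\theta_*)>1/c$, and take the systems $\theta_j$ of Lemma 8 for $J_B$. On $\Omega(N,\log N)$, inequalities (3), (7) and (8) show that

$$L_N(\theta)/L_N(\theta_*)\ge e^{-NJ_B(\theta_*,\theta_j)-o(N)}\qquad\text{on }\theta_j+S_N.$$

The prior density is bounded above, and it is bounded below on compact sets. By (8) and (9), each $\theta_j+S_N$ therefore has posterior mass at least $e^{-cN}$ for large $N$. Every $\mathcal U(K)$ contains one of these sets, so $\mathbb P_{\theta_*}(\mathcal H)\to1$.

Hence $\mathbb P(\tau_\delta\le N,\ T_B(\theta_*)>1/c)\to0$. Letting $c\uparrow1/T$ gives (15) for $T_B$, and the same partition completes the proof. ∎

## Appendix E. Proof of Theorem 4

**Correctness.** Let $\sigma=\sqrt N+b$ and $\delta_N=\delta/(2N(N+1))$. The standard bound on the norm of a Gaussian matrix shows that

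$$E=\Big\{\sum_{t=1}^N\nu_t\nu_t^\top\preceq\sigma^2I\Big\}$$

has probability at least $1-\delta_N$.

Let $Y=\sum_{t=1}^{N-1}w_{t+1}\nu_t^\top$. For every fixed matrix $G$, the variable $\exp(\langle G,Y\rangle-\frac12\sum_{t=1}^{N-1}\|G\nu_t\|^2)$ has mean one. Hence

$$\mathbb E\big[\mathbf 1_Ee^{\langle G,Y\rangle/\sigma}\big]\le e^{\|G\|_F^2/2}.$$

Averaging over $G\sim\mathcal N(0,aI)$ with $0<a<1$ gives

$$\mathbb E\big[\mathbf 1_Ee^{a\|Y\|_F^2/(2\sigma^2)}\big]\le(1-a)^{-d/2}.$$

The Chernoff bound for $\chi_d^2$ now gives $\mathbb P(E,\ \|Y\|_F>\sigma b)\le\delta_N$. So with probability at least $1-\delta$, both $E$ and $\|Y\|\le\sigma b$ hold for all $N$.

On this event let $\Delta=\widehat\theta-\theta_*$, so that $w_t=\widehat w_t+\Delta z_{t-1}$. The normal equations give

$$\Delta V\Delta^\top=\sum_{t=1}^Nw_tw_t^\top-\sum_{t=1}^N\widehat w_t\widehat w_t^\top\preceq\alpha I.$$

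Expanding $Y$ gives

$$Y=\sum\widehat w_{t+1}\widehat\nu_t^\top+\Delta H+\Big(\sum\widehat w_{t+1}z_{t-1}^\top\Delta^\top+\sum\Delta z_tz_{t-1}^\top\Delta^\top\quad 0\Big).$$

Here $\|V^{1/2}\Delta^\top\|\le\sqrt\alpha$, and the last sum has norm at most $\alpha$ by Cauchy–Schwarz. Thus $\|\Delta H\|\le s$, and $\theta_*\in\Theta_N$. Fact (S1) proves correctness.

**Stopping time.** Let $N\ge50\gamma^2\log(1/\delta)$, so that $b\le\sqrt N/(5\gamma)+o(\sqrt N)$ uniformly in $\delta$. Work on $\Omega(N,\eta N)$ with $N$ large.

Since $L_N(\widehat\theta)\ge L_N(\theta_*)$, inequalities (7) and (6) give

$$\sum_{t=1}^N\|\widehat w_t-w_t\|^2=\|\widehat\theta-\theta_*\|_V^2\le C\eta N,\qquad\|\widehat\theta-\theta_*\|\le C\sqrt\eta.\tag{16}$$

Together with (5), this yields

$$\alpha\le2b\sqrt N+b^2+C\sqrt\eta\,N,\qquad\Big\|\sum\widehat w_{t+1}\widehat\nu_t^\top\Big\|\le C\sqrt\eta\,N.$$

By (16) and (4) with $j=2$, we also have $\|\sum\widehat w_{t+1}z_{t-1}^\top V^{-1/2}\|\le C\sqrt{\eta N}$. As $\gamma\ge1$,

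$$s\le3b\sqrt N+2b^2+C\sqrt\eta\,N\le(0.68/\gamma+C\sqrt\eta)N.$$

Now take any $\Delta$ with $\Delta D_N\Delta^\top\preceq I$. Then $\|\Delta\|_V^2\le2n\alpha\le CN$ and $\|\Delta H\|\le\sqrt2\,s$. By (16) and (4) with $j=0$,

$$N\|\Delta\bar P\|\le\sqrt2\,s+C\sqrt\eta\,N.$$

By (6), $\|\Delta(I-\bar P)\|=o(1)$. Since $0.68\sqrt2<0.97$, we get $\|\Delta\|\le0.97/\gamma$ for small $\eta$ and large $N$. Equivalently, $\|D_N^{-1/2}\|\le0.97/\gamma$.

Fix a stabilizing $K$ whose norm in the definition of $\gamma$ is below $1.01\gamma$. By (16) and continuity, for small $\eta$ this gain stabilizes $\widehat\theta$, and the corresponding norm at $\widehat\theta$ is below $1.02\gamma$. Since $0.97\cdot1.02<1$, fact (S2) shows that (1) is feasible.

Hence $\tau\le N$ on $\Omega(N,\eta N)$. Enlarging $C$ to cover small $N$ proves (2). ∎
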